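# WAVELET THRESHOLDING UNDER SHIFTED EXPONENTIAL NOISE: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider regression with i.i.d. shifted exponential noise of variance $\sigma^2$ and an orthogonal, compactly supported wavelet transform. Suppose a resolution level has $N$ coefficients and largest filter weight $b$ in absolute value. Wu (1999) stated that the optimal de-noising threshold is $\sigma b\log N(1+o(1))$, and that soft thresholding there comes within a squared logarithm of the ideal risk. We give a short, self-contained proof for all levels with $b^2\log N\to\infty$, which include every level at a fixed distance from the finest. No density or risk function is computed. At these levels, every deterministic threshold of the stated size that removes the noise also satisfies the risk bound. An estimated $\sigma$ is allowed if it is consistent and meets two moment conditions. For the finest Haar level we obtain Wu's exact constant when $N\ge16$, and show that it requires a threshold slightly too small to remove the noise.

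## 1. INTRODUCTION

Suppose we observe

$$y_l=f(x_l)+\epsilon_l,\qquad l=1,\dots,n\quad(n=2^J),\tag{1}$$

where $x_l=l/(n+1)$, $\epsilon_l=\sigma(X_l-1)$, and the $X_l$ are independent exponential variables with mean one. For Gaussian errors, Donoho and Johnstone (1994) showed that soft thresholding of wavelet coefficients at $\sigma\sqrt{2\log n}$ removes the noise and comes within a logarithmic factor of the ideal risk. In model (1), the noise in the coefficients is in general dependent and skewed, and its law changes with the level and the wavelet.

The main result of Wu (1999), his Theorem 4, gives the replacement for the Gaussian threshold at fine levels and a squared logarithmic risk bound. His Theorems 2 and 3 and Corollary 1 treat the Haar case. The argument rests on explicit distributions: a Laplace density, a convolution of gamma densities, and a partial fraction formula whose proof is omitted. The risk is integrated in closed form for the Laplace density.

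Several other works are close. Gao (1997) used level-dependent thresholds of order $\log n$ for the log-periodogram. Averkamp and Houdré (2003) developed a broad theory of optimal thresholds and ideal risk for non-Gaussian noise, including exponential noise. Janson (2018) and Li and Tkocz (2021) showed that the largest weight governs the tail of a sum of positively weighted exponential or Laplace variables.

Our proof has three steps.

(1). Bound the tail of one coefficient from both sides. Only the largest weight enters, so signs and ties among the weights need no attention.

(2). Observe that a threshold which removes the noise must make the expected number of exceedances tend to zero.

(3). Bound the thresholding error pointwise. The quantity in step (2) then controls the remainder in the oracle inequality.

The ingredients have known sources. The upper tail bound is the usual Chernoff calculation, as in Laurent and Massart (2000, Lemma 1). Conditioning on all terms but the largest is the idea of Janson and of Li and Tkocz. Here Jensen's inequality replaces the fourth moment estimate that the latter use to finish. Passing to an independent subfamily is standard in extreme value theory (Leadbetter, Lindgren and Rootzén 1983). The form of our Lemma 2 goes back to Donoho and Johnstone (1994), with non-Gaussian versions in Averkamp and Houdré (2003). We prove it without differentiating the risk or assuming symmetry, by a pointwise argument in the spirit of Donoho (1995) and Chebyshev's association inequality. Our contribution is the short route through these ideas, and no result from these papers is assumed.

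Section 2 fixes notation and Section 3 states the results. Section 4 explains where Wu's statements need qualification, and why. Section 5 concludes, and the proofs are in the appendix.

## 2. WAVELET ESTIMATION

### 2.1 Wavelets

Let $\mathcal W$ be the orthogonal wavelet matrix built from a fixed filter of length $\ell$, either periodized or boundary corrected as in Cohen, Daubechies, Jawerth and Vial (1993). Level $k$ has $N=2^k$ rows. We use two structural facts, with constants $q$ and $S$ depending only on the wavelet.

(W1). All but at most $q$ rows of the level are translates of one unit vector $w$. We call these rows *interior*.

(W2). The support of an interior row meets the supports of at most $S$ interior rows, itself included.

Indeed, $w$ occupies at most $\ell2^{J-k}$ consecutive positions and is shifted in steps of $2^{J-k}$, so $S=2\ell$ will do. The vector $a=2^{(J-k)/2}w$ is the cascade approximation to the mother wavelet after $J-k$ steps. Put

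$$L=\log N,\qquad b=\max_l|w_l|=2^{(k-J)/2}\max_l|a_l|\le1.\tag{2}$$

For the Haar wavelet, $q=0$, $S=1$ and $b=2^{(k-J)/2}$.

### 2.2 The estimator

At level $k$, the entries of $\mathcal Wy$ are $\omega_i=\theta_i+Z_i$, $i=1,\dots,N$, where $EZ_i=0$ and $EZ_i^2=\sigma^2$. For $\lambda\ge0$, the estimator is

$$\hat\theta_i=T_\lambda(\omega_i),\qquad T_\lambda(u)=\operatorname{sgn}(u)(|u|-\lambda)_+ .$$

Its risk $E\|\hat\theta-\theta\|^2=\sum_iE(\hat\theta_i-\theta_i)^2$ is compared with the ideal risk

$$R(\theta)=\sum_{i=1}^N\min(\theta_i^2,\sigma^2).\tag{3}$$

### 2.3 Threshold rule

Write $Z^*=\max_i|Z_i|$. Pure noise is estimated as zero exactly when $Z^*\le\lambda$. On this event, $|\hat\theta_i|\le|\theta_i|$ for all $i$, whatever the signal. We call a deterministic sequence of thresholds *de-noising* if $P(Z^*\le\lambda)\to1$ as $n\to\infty$. The optimal threshold is the smallest such sequence, to first order.

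## 3. REGRESSION WITH SHIFTED EXPONENTIAL ERRORS

We let the level $k$ depend on $n$, subject to

$$b^2L\to\infty.\tag{4}$$

Since $b^2\ge2^{k-J}/\ell$, this holds whenever $2^{J-k}=o(\log n)$. In particular, it holds at each of the levels $J-1,J-2,J-3,\dots$ at fixed depth.

**Theorem 1.** *Assume (4). The threshold $\sigma(bL+3\sqrt L)$ is de-noising, and every de-noising sequence exceeds $\sigma(bL-2)$ for large $n$. Moreover, $Z^*/(\sigma bL)\to1$ in probability. Thus the optimal threshold is*

$$\lambda_k=2^{(k-J)/2}\max_l|a_l|\,\log(N)\,\sigma\,(1+o(1)).$$

The risk bound requires no further tuning of the $o(1)$ term.

**Theorem 2.** *Assume (4). For every de-noising sequence $\lambda$, uniformly in $\theta$,*

$$E\|\hat\theta-\theta\|^2\le(1+\lambda^2/\sigma^2)R(\theta)+o(b^2L^2)\,\sigma^2.\tag{5}$$

*In particular, if also $\lambda=\sigma bL(1+o(1))$, then*

$$E\|\hat\theta-\theta\|^2\le(1+o(1))\,b^2L^2\Big\{\frac{\sigma^2}2+R(\theta)\Big\}.\tag{6}$$

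These two theorems give Wu's Theorem 4 and, with $b=2^{(k-J)/2}$, his Theorem 2 and Corollary 1. His Theorem 3 is (6) at the finest Haar level, with the factor $1+o(1)$ removed. That inequality also follows from our argument.

**Theorem 3.** *At the finest Haar level, let $N=n/2\ge16$ and $\lambda=\sigma\sqrt{L^2/2-1}$, so that $\lambda=2^{-1/2}\sigma\log(n)(1+o(1))$. Then for all $\theta$,*

$$E\|\hat\theta-\theta\|^2\le\frac{L^2}2\Big\{\frac{\sigma^2}2+R(\theta)\Big\}.\tag{7}$$

*Conversely, if a deterministic threshold satisfies (7) for all $\theta$, then $N\ge16$ and $P(Z^*\le\lambda)<1/e$.*

Wu writes his thresholds with an estimate $\hat\sigma$, although his proofs use $\sigma$. The next result covers the substitution. The estimate may depend on the same data.

**Corollary 1.** *Assume (4), and let $\hat\sigma\ge0$ tend to $\sigma$ in probability. Then $Z^*/(\hat\sigma bL)\to1$ in probability, and there are constants $\gamma_n\to0$ such that $\hat\lambda=(1+\gamma_n)\hat\sigma bL$ satisfies $P(Z^*\le\hat\lambda)\to1$. Suppose also that, for a constant $K$,*

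$$E\hat\sigma^2\le K\sigma^2,\qquad E(\sigma-\hat\sigma)_+^2\le K\sigma^2/n.\tag{8}$$

*Then the $\gamma_n$ can be chosen so that, in addition, thresholding at $\hat\lambda$ has risk at most $C_K\,b^2L^2\{\sigma^2+R(\theta)\}$ for large $n$, where $C_K$ depends only on $K$.*

## 4. DISCUSSION

### 4.1 The level and the wavelet

Wu's proof keeps $J-k$ fixed, and some restriction on the level is unavoidable. For the Haar wavelet at $k=\lfloor J/2\rfloor$, a threshold $\lambda=\sigma bL(1+o(1))$ tends to zero. By Minkowski's inequality, the risk at $\theta=0$ is then at least $N(\sigma-\lambda)^2$, which is of order $\sqrt n$.

The vector $a$ must also be the one belonging to the level in question. For the four-tap Daubechies wavelet, $\max|a_l|$ is $(3+\sqrt3)/4\approx1.18$ at the finest level and $(3+5\sqrt3)/8\approx1.46$ at the next. By Theorem 1, no single constant is optimal for both.

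### 4.2 The noise level

Consistency of $\hat\sigma$ alone cannot give the risk bound. If $\hat\sigma$ vanishes with probability $n^{-1/2}$, independently of the data, then the finest level has risk at least $\sigma^2\sqrt n/2$ at $\theta=0$.

Condition (8) is easy to meet. Suppose $f$ has total variation $V<\infty$, and take

$$\hat\sigma^2=n^{-1}\sum_{i=1}^{n/2}(y_{2i}-y_{2i-1})^2.$$

Let $s$ be the same statistic computed from $\epsilon$. The triangle inequality gives $|\hat\sigma-s|\le V/\sqrt n$. Also $E(s-\sigma)^2\le\operatorname{Var}(s^2)/\sigma^2=10\sigma^2/n$. Hence $E(\hat\sigma-\sigma)^2\le(2V^2+20\sigma^2)/n$, which gives both consistency and (8).

## 5. CONCLUSION

At levels satisfying (4), the largest filter weight determines the de-noising threshold, and removing the noise already implies near ideal risk. Neither conclusion needs the exact distribution of the coefficients. That distribution enters only for the exact Haar constant in Theorem 3.

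## 6. APPENDIX

By scaling, take $\sigma=1$ throughout.

**Lemma 1.** *Let $Z=\sum_lw_l(X_l-1)$, where $\sum_l w_l^2=1$ and $b=\max_l|w_l|$. Let $L=\log N\ge1$ and $\tau=bL+2\sqrt L$. For all $t\ge0$,*

$$P(|Z|>\tau+t)\le\frac2N\,e^{-t/2},\tag{9}$$

$$P(|Z|>t)\ge e^{-(t+2)/b}.\tag{10}$$

*Proof.* For $u<1$, the inequality $1+x\le e^x$ with $x=u/(1-u)$ gives

$$Ee^{u(X_l-1)}=\frac{e^{-u}}{1-u}\le e^{u^2/(1-u)}.$$

Put $c=b+L^{-1/2}\le2$. Take $u=\pm w_l/c$, so that $1-u\ge1-b/c$, and multiply over $l$:

$$Ee^{\pm Z/c}\le e^{1/(c(c-b))}=e^{\sqrt L/c}.$$

Since $\tau=cL+\sqrt L$, Markov's inequality gives $P(\pm Z>\tau+t)\le e^{-L-t/c}$. This proves (9).

For (10), replace $Z$ by $-Z$ if necessary and write $Z=b(X-1)+Y$. Here $X$ is standard exponential, $Y$ is independent of $X$, and $E|Y|\le(EY^2)^{1/2}\le1$. Conditioning on $Y$ and applying Jensen's inequality,

$$P(Z>t)=Ee^{-(t+b-Y)_+/b}\ge e^{-(t+b+E|Y|)/b}\ge e^{-(t+2)/b}.\qquad\square$$

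**Proof of Theorem 1.** Let $p(\lambda)=P(|Z|>\lambda)$, where $Z$ is the noise in an interior coefficient. Repeatedly select an interior row and discard those whose supports meet its support. By (W2), this selects at least $(N-q)/S$ rows with disjoint supports, and their noise terms are independent. Therefore

$$P(Z^*\le\lambda)\le e^{-(N-q)p(\lambda)/S},\qquad P(Z^*>\lambda)\le Np(\lambda)+q/\lambda^2.\tag{11}$$

The second inequality is the union bound, with Chebyshev's inequality for the boundary rows.

By (4), both $N$ and $bL$ tend to infinity. For $\lambda=bL+3\sqrt L=bL(1+o(1))$, inequality (9) gives $Np(\lambda)\le2e^{-\sqrt L/2}\to0$. So this threshold is de-noising.

Conversely, the first inequality in (11) shows that

$$Np(\lambda)\to0\quad\text{for every de-noising sequence }\lambda.\tag{12}$$

By (10), $Np(\lambda)\ge e^{(bL-2-\lambda)/b}$, so such a sequence eventually exceeds $bL-2$. For $\lambda=(1-\eta)bL$ with fixed $0<\eta<1$, the same bound gives $Np(\lambda)\to\infty$, and hence $P(Z^*\le\lambda)\to0$. Thus $Z^*/(bL)\to1$ in probability. $\square$

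**Lemma 2.** *If $EZ=0$ and $EZ^2=1$, then for all real $\theta$ and all $\lambda\ge0$,*

$$E\{T_\lambda(\theta+Z)-\theta\}^2\le(1+\lambda^2)\min(\theta^2,1)+E(|Z|-\lambda)_+^2.$$

*Proof.* Put $D=T_\lambda(\theta+Z)-\theta$. If $|\theta+Z|\le\lambda$, then $D=-\theta$. If $\theta+Z>\lambda$, then $-\theta<D=Z-\lambda\le(|Z|-\lambda)_+$. The remaining case is symmetric. So in every case

$$D^2\le\theta^2+(|Z|-\lambda)_+^2.\tag{13}$$

Also $D=Z-h(\theta+Z)$, where $h(u)=\max(-\lambda,\min(u,\lambda))$ is nondecreasing. Since $EZ=0$,

$$E[Zh(\theta+Z)]=E[Z\{h(\theta+Z)-h(\theta)\}]\ge0,$$

and so $ED^2\le1+\lambda^2$. Use this bound when $|\theta|>1$, and (13) when $|\theta|\le1$. $\square$

**Proof of Theorem 2.** By Lemma 2, the risk is at most $(1+\lambda^2)R(\theta)+\rho$, where

$$\rho=\sum_iE(|Z_i|-\lambda)_+^2$$

does not depend on $\theta$. Each boundary row contributes at most one to $\rho$. For an interior row,

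$$(|Z|-\lambda)_+\le\tau\,1_{\{|Z|>\lambda\}}+(|Z|-\tau)_+,$$

and (9) gives

$$E(|Z|-\tau)_+^2=\int_0^\infty2t\,P(|Z|>\tau+t)\,dt\le\frac{16}N.$$

Therefore, by (12) and $\tau\sim bL\to\infty$,

$$\rho\le2\tau^2Np(\lambda)+32+q=o(b^2L^2).\tag{14}$$

This proves (5), and (6) follows at once. $\square$

**Proof of Theorem 3.** The $Z_i$ are independent copies of $(X_1-X_2)/\sqrt2$. This variable has moment generating function $(1-u^2/2)^{-1}$ and is therefore Laplace. Thus $p(\lambda)=e^{-\sqrt2\lambda}$, and integration gives $\rho=Ne^{-\sqrt2\lambda}$.

For the stated threshold, $1+\lambda^2=L^2/2$. Since $L\ge\log16$,

$$\rho=\exp\Big(\frac2{L+\sqrt{L^2-2}}\Big)<e^{2/5}<\frac{L^2}4.$$

Lemma 2 now gives (7).

Conversely, suppose (7) holds for all $\theta$, and let every $\theta_i\to\infty$. The errors converge to $Z_i-\lambda$ and are dominated by $|Z_i|+\lambda$, so the risk tends to $N(1+\lambda^2)$. Hence

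$$\lambda^2\le\frac{L^2}2+\frac{L^2}{4N}-1<\frac{L^2}2.\tag{15}$$

It follows that $Np(\lambda)>1$ and $P(Z^*\le\lambda)=(1-p(\lambda))^N<1/e$.

At $\theta=0$, inequality (7) reads $Np(\lambda)\le L^2/4$. This forces $L>2$, so $N\ge8$. If $N=8$, then (15) gives $\lambda<1.14$, whence $Np(\lambda)>1.5>L^2/4$, a contradiction. As $N$ is a power of two, $N\ge16$. $\square$

**Proof of Corollary 1.** Theorem 1 and the consistency of $\hat\sigma$ give $Z^*/(\hat\sigma bL)\to1$ in probability. So $P(Z^*\le\hat\lambda)\to1$ whenever $\gamma_n\to0$ slowly enough. Choose such a sequence with $\gamma_n\ge3/(b\sqrt L)$. Then $\lambda=(1+\gamma_n)bL$ is de-noising and $\hat\lambda=\lambda\hat\sigma$.

Inequality (13) and the bound $|D|\le|Z|+\lambda$ hold pointwise, so they remain valid for the random threshold $\hat\lambda$. By Minkowski's inequality and (8), the second bound gives $ED^2\le(1+\sqrt K\lambda)^2$. Splitting at $|\theta_i|=1$ as in Lemma 2,

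$$E\|\hat\theta-\theta\|^2\le(1+\sqrt K\lambda)^2R(\theta)+\sum_iE(|Z_i|-\hat\lambda)_+^2.$$

Finally, $(|Z_i|-\hat\lambda)_+\le(|Z_i|-\lambda)_++\lambda(1-\hat\sigma)_+$. By (8), the last sum is at most $2\rho+2K\lambda^2$. The result follows from (14) and $\lambda\sim bL$. $\square$
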